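# LAPLACE IS THE THRESHOLD: WHEN THE ESTIMATION GAP OF CONSTRAINED MARKOV CHAINS CLOSES, AND WHEN NO EFFICIENT MODEL CAN CLOSE IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the stationary distribution of a Markov chain is prescribed, Laplacian smoothing falls short of the Bayes predictor. Recent work found that small trained models recover most of this estimation gap, and concluded that provable unpredictability has to come from hidden switching. We determine when the gap can be closed by models of polynomial size. For chains on a graph with a Dirichlet($\beta$) prior, the answer changes at Laplace's value $\beta=1$. For $\beta\ge1$, the Bayes predictor is a constrained add-$\beta$ rule from which one pseudo-count has been removed along a random spanning forest, and a Mamba count layer with a polynomial-size readout approximates it on every sequence. For every $\beta<1$, the stationarity constraint can make the prior simulate an arbitrary Boolean circuit. If one-way functions exist, this yields bounded-degree graphs on $n$ states where, over $n^{1-\epsilon}$ steps, the Bayes loss tends to zero while every polynomial-size predictor loses as much as a fair coin. Estimation alone can therefore make a chain unpredictable, even when the chain is first order, is fully observed and never switches.

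## 1 INTRODUCTION

Markov chains with Dirichlet rows are a standard test of in-context learning because their Bayes predictor is explicit: add $\beta$ to each transition count and normalize. Transformers come close to this rule (Edelman et al., 2024), and one Mamba layer represents it (Bondaschi et al., 2026).

Anonymous (2026) adds the requirement that the chain have a given stationary distribution, as a patrol with coverage obligations must. That paper shows that add-$\beta$ becomes suboptimal, and it calls the difference a capability gap because a better readout of the same counts removes it. Its title and conclusion draw a general lesson: estimation gaps close, so a defender cannot rely on the difficulty of estimation. However, its experiments have at most five states, and its readout for $n$ states and horizon $T$ has up to $\binom{(n-1)^2+T}{(n-1)^2}$ units. Whether a model of feasible size can close the gap is left open.

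We answer this question for chains on a graph, which includes the topology constraint in the patrolling problem of that paper (its Appendix C.7). Assuming one-way functions, **estimation gaps close on all graphs if and only if $\beta\ge1$.** Our contributions are the following.

- **A rule of succession under the constraint (Section 3.1, Theorem 1).** For $\beta\ge1$ we prove an exact identity for the Bayes predictor with any number of states. It yields an explicit approximation whose error bound does not depend on the stationary distribution.
- **A readout of polynomial size (Section 3.2, Theorem 2).** For $\beta\ge1$ the gap closes on every graph.
- **Simulation of circuits (Section 4.1, Theorem 3).** For every $\beta<1$, the output distribution of any circuit is close to a marginal of a constrained Dirichlet prior. This result is unconditional.
- **A gap that does not close (Sections 4.2 and 4.3, Theorem 4 and Proposition 1).** For every $\beta<1$ there are instances on which every polynomial-size predictor closes a vanishing fraction of the gap. This is our main result. It covers the prior $\beta=1/2$ of Krichevsky & Trofimov (1981).

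**Related work.** Diaconis & Rolles (2006) ask for natural priors on reversible chains with a fixed stationary distribution, and Trendelkamp-Schroer & Noé (2013) give Monte Carlo methods for such posteriors. Statistical lower bounds with a known stationary distribution appear in arXiv:2612.18822. Known computational lower bounds for sequence prediction use hidden states, long memory or sources defined by circuits (Kearns et al., 1994; Mossel & Roch, 2006; Sharan et al., 2018). We know of none for an observed first-order chain under a Dirichlet prior with linear constraints.

Several of our tools have precedents. Analytic centers are used to estimate volumes of transportation polytopes (Barvinok & Hartigan, 2010; Barvinok & Rudelson, 2021). The inequality behind Theorem 1 is a weighted form of the subspace concentration inequality of Henk & Linke (2014). Theorem 2 exploits log-concavity, as Kalai & Vempala (2002) do for portfolios. All-or-nothing flows are familiar from the hardness of concave-cost network optimization (Guisewite & Pardalos, 1990), and lengthening edges to concentrate a distribution goes back to Jerrum et al. (1986). Those arguments concern the worst case. A bound on expected loss requires that exponentially many solutions receive almost equal prior mass, and arranging this is the main step of our construction.

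## 2 PROBLEM SETUP

### 2.1 Constrained Markov chains on a graph

**State process.** An *instance* consists of a strongly connected directed graph $G=(\mathcal X,E)$ on $n$ states and a rational distribution $\pi^*$. We write $\langle\pi^*\rangle$ for the bit length of its common denominator. The constraint set is the polytope
$$\mathcal C=\{P\text{ row-stochastic}:\ P_{ij}=0\text{ for }ij\notin E,\ \ \pi^*P=\pi^*\}.$$
The complete graph with loops gives the constraint set of Anonymous (2026).

**Prior.** Fix a rational $\beta>0$. The prior $\Pi_\beta$ has density proportional to $\prod_{ij\in E}P_{ij}^{\beta-1}$ with respect to Lebesgue measure on $\mathcal C$. We draw $P\sim\Pi_\beta$ and $X_1\sim\pi^*$ independently and run the chain.

Every instance is required to satisfy (A1) and (A2). Assumption (A3) is used only where stated.

- (A1) $\pi^*$ is strictly positive, and some kernel in $\mathcal C$ is positive on every edge.
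- (A2) The prior density is integrable. This is automatic for $\beta\ge1$.
- (A3) There exist one-way functions secure against polynomial-size circuits.

Section 3 uses only that the exponents in the prior are nonnegative. It therefore also covers the version in Anonymous (2026), where one row has exponent zero.

### 2.2 Prediction model

The loss of a predictor is $\mathcal L(f)=\frac1T\sum_{t=1}^T\mathbb E[-\log f_t(X_{t+1}\mid X_1^t)]$. Let $n_{ij}$ be the transition counts and $\bar P$ the posterior mean of $P$. The constrained Bayes predictor $f^*$ outputs row $x_t$ of $\bar P$. The add-$\beta$ predictor $f_\beta$ normalizes $n_{x_tj}+\beta$ over the successors $j$ of $x_t$. The fraction of the gap closed by $f$ is $(\mathcal L(f_\beta)-\mathcal L(f))/(\mathcal L(f_\beta)-\mathcal L(f^*))$.

**Size.** A predictor has size $s$ if a Boolean circuit with $s$ gates computes its probabilities from the history. The circuit may depend arbitrarily on the instance. Polynomial size includes every Mamba and every Transformer with polynomially many parameters, bits of precision and reasoning steps, however it was trained.

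We say that *estimation gaps close at $\beta$* if, for all instances, all $T$ and all $\eta>0$, some predictor of size $\mathrm{poly}(n,T,\langle\pi^*\rangle,1/\eta)$ has $\mathcal L(f)\le\mathcal L(f^*)+\eta$.

## 3 CLOSING THE ESTIMATION GAP FOR $\beta\ge1$

### 3.1 Rule of succession

Let $\tilde G$ be the bipartite graph that joins a left copy of $i$ to a right copy of $j$ whenever $ij\in E$. A *spanning forest* is a maximal acyclic edge set of $\tilde G$. It has at most $2n-1$ edges.

**Theorem 1** (Form of $f^*$ for any number of states)**.** *Let $\beta\ge1$. For every history there are real numbers $a_i,b_j$ and a random spanning forest, containing $ij$ with probability $\theta_{ij}$, such that*
$$\pi_i^*\,(a_i+b_j)\,\bar P_{ij}=n_{ij}+\beta-\theta_{ij}\qquad(ij\in E).$$
*In particular, $\bar P$ maximizes $\sum_{ij}(n_{ij}+\beta-\theta_{ij})\log P_{ij}$ over $\mathcal C$.*

The theorem does not compute $\theta$, but it confines $\theta$ tightly enough that dropping it costs little.

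**Corollary 1** (Constrained add-$\beta$)**.** *Let $\beta\ge1$, let $\hat P$ maximize $\sum_{ij}(n_{ij}+\beta)\log P_{ij}$ over $\mathcal C$, and suppose $\nu=\min_{ij\in E}(n_{ij}+\beta-1)>0$. Then*
$$\sum_{ij\in E}\log^2\frac{\bar P_{ij}}{\hat P_{ij}}\le\frac{2n-1}{\nu^2},\qquad \max_iD_{\rm KL}(\bar P_{i\cdot}\,\|\,\hat P_{i\cdot})\le\frac n{\nu^2}.$$

**Remark.** Almost surely $\nu$ grows linearly in $t$, so one concave program tracks $f^*$ to order $t^{-2}$. Theorem 1 also indicates why $\beta=1$ matters. The constraint takes up to one pseudo-count from an edge, and $\beta\ge1$ is exactly the condition under which every edge can afford this. The proofs are in Appendices A.1 and A.2.

### 3.2 Constructive representation

**Theorem 2** (Readout of polynomial size)**.** *Let $\beta\ge1$. Take the Mamba state layer $\mathbf N_t=\mathbf N_{t-1}+e_{x_{t-1}}e_{x_t}^\top$ of Bondaschi et al. (2026). For every instance, horizon $T$ and $\eta\in(0,1)$, there is a ReLU readout of $(\mathbf N_t,x_t)$, followed by a softmax over the successors of $x_t$, which has size $\mathrm{poly}(n,T,\langle\pi^*\rangle,1/\eta)$ and satisfies*
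$$\big|\log f_t(j\mid x_1^t)-\log f_t^*(j\mid x_1^t)\big|\le\eta$$
*for every history of length $t\le T$ and every successor $j$.*

**Remark.** This proves that estimation gaps close for any number of states under the prior $\beta=1$ used in the experiments of Anonymous (2026). The logits are logarithms of volumes of convex bodies. The proof is in Appendix A.3.

## 4 COMPUTATIONAL LIMIT FOR $\beta<1$

Call an instance *$C$-bounded* if all in-degrees and out-degrees, and the ratio $\max_i\pi_i^*/\min_i\pi_i^*$, are at most $C$. Below, $C_\beta$ depends only on $\beta$. All instances in this section have $\langle\pi^*\rangle=O(\log n)$.

### 4.1 The prior simulates circuits

**Theorem 3** (Simulation of circuits)**.** *Let $0<\beta<1$. Given a Boolean circuit $\mathsf C:\{0,1\}^\lambda\to\{0,1\}^N$ and $\eta>0$, one can construct in time $\mathrm{poly}(|\mathsf C|,1/\eta)$ a $C_\beta$-bounded instance and edges $e_1,\dots,e_N$ with the following property. A kernel $P\sim\Pi_\beta$ can be coupled with a uniform seed $\xi\in\{0,1\}^\lambda$ so that, with probability at least $1-\eta$,*
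$$|P_{e_s}-\mathsf C(\xi)_s|\le\eta\qquad(s=1,\dots,N).$$

**Remark.** Along a path of $\tilde G$ whose vertices have degree two, stationarity makes many rows share one parameter. For $\beta<1$ each row contributes a U-shaped factor to its density, and the product forces the parameter to be nearly $0$ or $1$. Conservation of flow where the paths meet then acts as arithmetic on these bits.

The difficulty is to keep the seed uniform, since a distortion by a constant factor per gate could remove all its entropy. We add buffers that absorb the rounding errors at almost no cost and give no reward for violating a gate. The proof is in Appendices A.4 and A.5.

### 4.2 The gap does not close

**Theorem 4** (Unpredictability from estimation alone)**.** *Let $0<\beta<1$ and $0<\epsilon<1/2$, and assume (A3). There are $c>0$ and a polynomial-time constructible sequence of $C_\beta$-bounded instances with $n\to\infty$ for which the following holds. For every polynomial $s(\cdot)$, all large $n$ in the sequence and every horizon $n^\epsilon\le T\le n^{1-\epsilon}$:*

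*(i) $\mathcal L(f^*)\le n^{-c}$.*

*(ii) $\mathcal L(f_\beta)\le\log2+n^{-c}$.*

*(iii) Every predictor of size at most $s(n)$ has $\mathcal L(f)\ge\log2-n^{-c}$.*

*The same bounds hold over polynomially many periods if the kernel is redrawn independently from $\Pi_\beta$ every $T$ steps, at known times, and $f^*$ and $f_\beta$ are restarted at those times.*

**Remark.** The closed fraction is $O(n^{-c})$. Almost all states in these instances have two successors, so (iii) says that no efficient predictor improves on a coin toss, although by (i) the past almost determines the next move.

The horizon is nearly the longest possible. On a bounded-degree graph, the usual regret bound for each row puts add-$\beta$ within $O(n\log(2+T/n))$ of the true kernel in total loss. The gap per step therefore vanishes once $T/n\to\infty$. The proof is in Appendix A.6.

Theorems 2 and 4 together give the threshold.

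**Corollary 2** (Threshold)**.** *Under (A3), estimation gaps close at $\beta$ if and only if $\beta\ge1$.*

### 4.3 Worst-case histories

**Proposition 1** (Hardness of the readout)**.** *Let $0<\beta<1$. Given a $C_\beta$-bounded instance, a history and a successor $j$, it is NP-hard to distinguish $f^*(j\mid x_1^t)\ge0.99$ from $f^*(j\mid x_1^t)\le0.01$.*

**Remark.** For approximation on every sequence, as in Theorem 2, the threshold thus needs only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The proof is in Appendix A.7.

## 5 CONCLUSION

The counts are a sufficient state for every $\beta$, but the cost of reading them out changes abruptly at $\beta=1$. From that value on, the posterior is log-concave and a polynomial readout closes the estimation gap. Below it, a graph and its visiting frequencies can encode a pseudorandom generator. Hidden switching is therefore not the only source of provable unpredictability for constrained chains.

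**Limitations.** Theorem 4 is conditional on (A3). The hard instances are designed and use forbidden transitions. For fixed $\beta<1$ we settle neither the complete graph nor the case of exactly uniform $\pi^*$. Theorem 2 concerns representation and does not show that training finds the readout.

## A PROOFS OF THEOREMS AND PROPOSITIONS

### A.0 Preliminaries

Put $F_{ij}=\pi_i^*P_{ij}$. This maps $\mathcal C$ linearly onto the polytope $\mathcal T$ of nonnegative weightings of $\tilde G$ whose row sums and column sums both equal $\pi^*$. With $\alpha_e=n_e+\beta$, the posterior density on $\mathcal T$ is
$$Z(\alpha)^{-1}\prod_eF_e^{\alpha_e-1},\qquad Z(\alpha)=\int_{\mathcal T}\prod_eF_e^{\alpha_e-1}\,dF.$$
Its mean $\bar F$ is strictly positive by (A1).

Let $\mathcal V$ be the space of weightings with zero row and column sums. Its orthogonal complement consists of the vectors $(a_i+b_j)_{ij\in E}$. For $S\subseteq E$, let $D(S)$ be the dimension of the projection of $\mathcal V$ onto the coordinates in $S$. Since $\mathcal V$ is the cycle space of $\tilde G$, $D$ is the rank function of the matroid whose bases are the complements of spanning forests.

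### A.1 Proof of Theorem 1

First suppose that all $\alpha_e>1$. The density then vanishes on the relative boundary of $\mathcal T$ and has an integrable gradient. Define
$$\mu_e=(\alpha_e-1)\,\mathbb E[1/F_e],\qquad \sigma_e=\mu_e\bar F_e-(\alpha_e-1).$$
Jensen's inequality gives $\sigma_e\ge0$.

**Step 1 (integration by parts).** The derivative of the density in a direction $v\in\mathcal V$ integrates to zero, so $\sum_e\mu_ev_e=0$. Hence $\mu_{ij}=a_i+b_j$. The divergence theorem, applied to the density times $F-\bar F$, gives
$$D(E)+\sum_e(\alpha_e-1)\,\mathbb E[1-\bar F_e/F_e]=0,$$
that is, $\sum_e\sigma_e=D(E)$.

**Step 2 (rank inequalities).** Fix $S\subseteq E$. The vector $Y=(F_e)_{e\in S}$ has a density $hg$ on an affine space of dimension $D(S)$, where $h(y)=\prod_{e\in S}y_e^{\alpha_e-1}$. The function $g$ is a marginal of a log-concave function and is therefore log-concave (Prékopa, 1973). It is bounded with compact support, so $\mathbb E\log g(Y)$ is finite.

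For $0<u<1/2$ put $Y_u=(1-u)Y+u\,\mathbb EY$. A change of variables gives
$$\mathbb E\,\frac{(hg)(Y_u)}{(hg)(Y)}\le(1-u)^{-D(S)}.$$
By concavity of $\log g$,
$$\mathbb E\log g(Y_u)\ge(1-u)\,\mathbb E\log g(Y)+u\log g(\mathbb EY)\ge\mathbb E\log g(Y).$$
Applying Jensen's inequality to the first display and using the second, we obtain
$$\sum_{e\in S}(\alpha_e-1)\,\mathbb E\log\big(1+u(\bar F_e/F_e-1)\big)\le-D(S)\log(1-u).$$
Divide by $u$ and let $u\to0$. Each logarithm divided by $u$ is at least $-2$, so Fatou's lemma yields $\sum_{e\in S}\sigma_e\le D(S)$.

**Step 3 (conclusion).** A nonnegative vector that satisfies all rank inequalities of a matroid, with equality on the ground set, is a convex combination of indicators of bases (Edmonds, 1970). Thus $\theta=1-\sigma$ is the vector of edge probabilities of a random spanning forest, and $\mu_e\bar F_e=\alpha_e-\theta_e$.

If some $\alpha_e=1$, apply this result to $\alpha+u\mathbf 1$ and let $u\to0$ along a sequence on which $\theta$ converges. The means converge to $\bar F>0$, so $\mu$ converges in $\mathcal V^\perp$ and the identity persists.

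Finally, $\sum_e(\alpha_e-\theta_e)\log F_e$ is concave, and its gradient at $\bar F$ is $\mu\in\mathcal V^\perp$. Hence $\bar F$ maximizes it on $\mathcal T$. □

### A.2 Proof of Corollary 1

Let $\hat F$ correspond to $\hat P$, and put $u_e=\bar F_e/\hat F_e$. The first-order conditions at $\hat F$ and at $\bar F$, in the direction $\bar F-\hat F$, are
$$\sum_e\alpha_e(u_e-1)=0,\qquad\sum_e(\alpha_e-\theta_e)(1-1/u_e)=0.$$
Put $z_e=|u_e-1|/\sqrt{u_e}$, and note that $1-u_e\le z_e$. Subtracting the two conditions gives
$$\nu\|z\|_2^2\le\sum_e(\alpha_e-\theta_e)z_e^2=\sum_e\theta_e(1-u_e)\le\|\theta\|_2\|z\|_2\le\sqrt{2n-1}\,\|z\|_2.$$
Since $|\log u_e|\le z_e$, the first bound follows.

If two distributions satisfy $|\log(p/q)|\le r$, Hoeffding's lemma gives $0=\log\mathbb E_p[q/p]\le-D_{\rm KL}(p\|q)+r^2/2$. Taking $r=\sqrt{2n-1}/\nu$ gives the second bound. □

### A.3 Proof of Theorem 2

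We have $\bar F_{ij}=Z(\alpha+\mathbf 1_{ij})/Z(\alpha)$. So $f^*$ is the softmax of the logits $\log Z(\alpha+\mathbf 1_{x_tj})$, and it suffices to approximate each logit within $\eta/2$.

**A convex body.** Take an integer $k\ge\max\{1,\sum_e(\alpha_e-1)\}$ of polynomial size, and put $h(F)=\prod_eF_e^{(\alpha_e-1)/k}$. The exponents are nonnegative and sum to at most one, so $h$ is concave and $\min_eF_e\le h\le1$. The set
$$K=\{(F,y)\in\mathcal T\times\mathbb R^k:\ 0\le y_l\le h(F)\text{ for all }l\}$$
is therefore convex, and its volume is $Z(\alpha)$.

Use the edges outside a spanning forest as coordinates on $\mathcal T$. The other edge weights are affine in these coordinates, with coefficients in $\{0,\pm1\}$. By total unimodularity, every nonzero entry of a vertex of $\mathcal T$ is at least $2^{-\langle\pi^*\rangle}$. Choose for each edge a vertex that is positive on it. The average of these vertices has all entries at least $2^{-\langle\pi^*\rangle}/|E|$. Hence $K$ lies in the unit cube and contains a known ball of radius $2^{-\langle\pi^*\rangle}/\mathrm{poly}(n)$.

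**Volume estimation.** Given a weak membership oracle for a convex body and inner and outer balls, the algorithm of Dyer et al. (1991) finds its volume within a factor $e^{\pm\eta/4}$ with probability at least $3/4$. Its running time is polynomial in the dimension, $1/\eta$ and the bit lengths of the balls.

At most $(T+2)^{|E|}$ vectors $\alpha$ occur. The median of polynomially many runs has failure probability below the reciprocal of this number, so one fixed choice of the random bits succeeds for all of them (Adleman, 1978). This gives a polynomial-size Boolean circuit for the logits.

A ReLU network extracts the bits of an integer count in $[0,T]$ with $O(T)$ hat functions, simulates each gate with $O(1)$ units, and assembles the logits linearly. □

### A.4 A module that simulates a circuit

Fix $0<\beta<1$ and an even integer $k>2/\beta$. In the rest of the appendix, $C$ and the constants in $O(\cdot)$ depend only on $\beta$.

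**Step 1 (gates as conservation laws).** We use two kinds of nodes, with the equations
$$\text{(H)}\quad x+y=2u+v,\qquad\qquad\text{(S)}\quad2u=y+z.$$
Variables on the left are incoming arcs, and variables on the right are outgoing arcs. The coefficient of a variable is the *capacity* $c_e$ of its arc. In (H), $y$ may be replaced by the constant $1$.

For Boolean inputs, each equation has exactly one Boolean solution for its outputs. Node (H) gives $u=x\wedge y$. With the constant it gives $u=x$ and $v=\neg x$. Node (S) turns an arc of capacity two into two copies of capacity one. We thus have AND, NOT and fan-out, and $\mathsf C$ becomes an acyclic network. Its $\lambda$ seed arcs have a head but no tail. Its $N$ output arcs, which have capacity one, and its unused arcs have a tail but no head.

Close the network by reflection. Add a node $\bar v$ for each node $v$, and an arc $\bar v\to\bar u$ of the same capacity for each arc $u\to v$. A seed arc entering $v$ receives the tail $\bar v$, and a headless arc leaving $v$ receives the head $\bar v$. Define
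$$\Delta_v(x)=\sum_{e\text{ into }v}c_ex_e-\sum_{e\text{ out of }v}c_ex_e+\kappa_v,$$
where $\kappa_v\in\{0,1\}$ is the constant input of $v$ and $\kappa_{\bar v}=-\kappa_v$. Then $\sum_v\Delta_v\equiv0$.

The reflected nodes repeat the original computation on the same seed. So the Boolean solutions of $\Delta=0$ are in bijection with the seeds. Write $x^\xi$ for the solution with seed $\xi$. We also record that the arcs can be ordered so that each non-seed arc is determined from earlier arcs by the equation at one of its endpoints, its *defining node*. Each node defines at most two arcs.

Call all these arcs *switches*, and let $m$ be their number. There are $J\le m$ nodes, and each meets at most four switches, of total capacity at most five. By padding, we may assume that $N\ge2$ and that $m$ exceeds any prescribed bound. Put $\delta=m^{-4}$.

**Step 2 (buffers).** List the nodes as $v_1,\dots,v_J$. For each $j<J$, add $k$ parallel *buffer* arcs from $v_j$ to $v_{j+1}$, each of capacity $1/(4k)$, with variables $x_{j,1},\dots,x_{j,k}$. All variables now range over $[0,1]$. Put
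$$w_j=\frac1{4k}\sum_{l=1}^k\Big(x_{j,l}-\frac12\Big)\in\Big[-\frac18,\frac18\Big],\qquad w_0=w_J=0,$$
and impose
$$\Delta_{v_j}(x)+w_{j-1}-w_j=0\qquad(1\le j\le J).\tag{1}$$
Since $\sum_v\Delta_v\equiv0$, this is equivalent to $w_j=\sum_{i\le j}\Delta_{v_i}(x)$ for $j<J$.

**Step 3 (a bipartite graph).** Give each arc a length $M$, equal to $1$ for buffers, $m^{10}$ for outputs and $m^5$ for the other switches. Replace an arc from $u$ to $v$, with capacity $c$ and variable $x$, by a path $u=z_0,z_1,\dots,z_{2M}=v$. For $l=1,\dots,M$, assign

- weight $c(x+\delta_l)$ to the *1-edge* $\{z_{2l-1},z_{2l}\}$,
- weight $c(1-x+\delta_l)$ to the *0-edge* $\{z_{2l-2},z_{2l-1}\}$,

where $\delta_1=0$ and $\delta_l=\delta$ for $l\ge2$. The resulting graph $\mathsf B$ is simple and connected, with degrees between $2$ and $2k+4$. It is bipartite, with sides given by the parity of the index.

The sum of the weights at an inner vertex of a path does not depend on $x$. The sum at $v_j$ is a constant plus the left side of (1). Define the *mass* of a vertex to be its sum when (1) holds. Evaluating at a Boolean solution with all buffer variables equal to $1/2$ shows that all masses lie in $[1/(4k),6]$ and are integer multiples of $\delta/(8k)$.

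Let $\mathcal T_{\mathsf B}$ be the polytope of nonnegative edge weightings with these vertex sums. One weight determines all the others on its path, and the two edges at $z_1$ force $0\le x\le1$. So $\mathcal T_{\mathsf B}$ is affinely isomorphic to the set of solutions of (1) in the unit cube. Moving a Boolean solution slightly inward and adjusting the buffers gives a strictly positive weighting.

Let $\mathcal S_\xi$ be the event that $|x_e-x^\xi_e|\le\delta$ for every switch $e$.

**Lemma A.1** (The seed is almost uniform)**.** *For large $m$, the product of the edge weights raised to the power $\beta-1$ is integrable on $\mathcal T_{\mathsf B}$. Under the resulting probability measure, uniformly in $\xi$,*
$$\mathbb P(\mathcal S_\xi)=2^{-\lambda}\big(1+O(m^{-2})\big),\qquad\mathbb P(\text{no }\mathcal S_\xi\text{ occurs})\le e^{-m^4}.$$

*Proof.* **One switch.** A switch of length $M$ contributes a factor proportional to
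$$[x(1-x)]^{\beta-1}\,[x(1-x)+\delta+\delta^2]^{-(1-\beta)(M-1)}.$$
This factor is integrable and symmetric about $1/2$. Normalize it to a density $\varphi_e$, and call the switch *blurred* if $x\in(\delta,1-\delta)$.

On that interval the second bracket is at least $2\delta$. On $[0,\delta/4]$ it is at most $3\delta/2$, and the first factor is larger than on $(\delta,1-\delta)$. So under $\varphi_e$ the switch is blurred with probability at most
$$\gamma=(4/\delta)\,(3/4)^{(1-\beta)(m^5-1)}.$$
Each of the two end intervals has the same probability $q_e\ge1/4$.

**One bundle of buffers.** Each buffer contributes a $\mathrm{Beta}(\beta,\beta)$ density. The characteristic function of this law, centered at $1/2$, is real and $O(|t|^{-\beta})$. Its $k$-th power is nonnegative because $k$ is even, and it is integrable against $1+|t|$ because $k\beta>2$.

Integrating out a bundle at fixed $w_j$ gives the $k$-fold convolution of these densities. This is continuous, being the convolution of two $L^2$ functions. By Fourier inversion it is proportional to a Lipschitz function $\psi$ with
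$$0\le\psi\le\psi(0)=1,\qquad\psi=0\text{ outside }[-1/8,1/8].$$

The switch variables therefore have density proportional to $W(x)\prod_e\varphi_e(x_e)$, where
$$W(x)=\prod_{j<J}\psi\Big(\sum_{i\le j}\Delta_{v_i}(x)\Big)\in[0,1].$$
This proves integrability. Put $q=\prod_eq_e$.

**Solutions.** On $\mathcal S_\xi$, every argument of $\psi$ is at most $5m\delta$ in absolute value, so $W\ge1-Cm^2\delta$. The unnormalized mass of $\mathcal S_\xi$ lies between $(1-Cm^{-2})q$ and $q$.

**Other configurations.** Label each switch $0$, $1$ or blurred, according to the interval that contains its variable. If $W>0$, then $|\Delta_v|\le1/4$ at every node. At a node that meets no blurred switch, the imbalance of the labels is an integer of absolute value at most $1/4+5\delta<1$, so it is zero. In particular, a configuration with $W>0$ and no blurred switch lies in some $\mathcal S_\xi$.

Now fix a set of $b\ge1$ blurred switches. They meet at most $2b$ nodes, which define at most $4b$ switches. Every other non-seed label is determined by earlier labels. So at most $2^\lambda16^b$ labelings are compatible with $W>0$. Since $W\le1$, each has unnormalized mass at most $q(4\gamma)^b$. The total over all nonempty blurred sets is at most
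$$2^\lambda q\,\big((1+64\gamma)^m-1\big)\le2^\lambda q\cdot128\,m\gamma.$$
For large $m$ we have $256m\gamma\le e^{-m^4}$. Normalizing proves both estimates. □

### A.5 The chain and the proof of Theorem 3

The vertices $z_3,\dots,z_{2M-1}$ of an output path are called *lanes*. Each has mass $1+2\delta$ and meets one 0-edge and one 1-edge. Write $(s,l)$ for the lane $z_l$ of output $s$.

Fix $Q\ge2$. The states are the pairs $(q,v)\in\mathbb Z_Q\times V(\mathsf B)$, and we call $q$ the *module*. Let $\pi^*(q,v)$ be proportional to the mass of $v$. Define a permutation $\tau$ of the states by
$$\tau(q,(s,l))=\begin{cases}(q,(s+1,l)),&s<N,\\(q+1,(1,l)),&s=N,\end{cases}\qquad\tau(q,v)=(q+1,v)\ \text{ if $v$ is not a lane}.$$
It preserves $\pi^*$. The edges of $G$ are $(q,v)\to\tau(q,v')$ for all neighbors $v,v'$ in $\mathsf B$.

**Factorization of the prior.** Write $F^q_{vv'}$ for the flow on this edge. Up to a common factor, the constraints say that $\sum_{v'}F^q_{vv'}$ is the mass of $v$ and $\sum_vF^q_{vv'}$ is the mass of $v'$. They separate according to $q$ and the side of $v$. Hence $\mathcal T$ is a product of $2Q$ scaled copies of $\mathcal T_{\mathsf B}$. Under $\Pi_\beta$ the copies are independent, and each has the law in Lemma A.1. Every module has one copy for the rows of its odd states and one for the rows of its even states. This verifies (A1) and (A2).

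**Connectivity.** Two states of a module with a common neighbor in $\mathsf B$ have a common successor. So each side of each module lies in one weak component of $G$. A step through a lane of the first output joins the two sides, and a step through a node joins consecutive modules. Thus $G$ is weakly connected. It carries a strictly positive circulation, so it is strongly connected.

The instance is $24k$-bounded, with $\langle\pi^*\rangle=O(\log n)$. Each module has at least $m^{10}$ lanes and $O(m^6)$ other vertices, so
$$\pi^*(\text{states that are not lanes})\le Cm^{-4}.\tag{2}$$

**Reading an output.** From a lane of output $s$, the chain takes the 1-edge with probability $(x_s+\delta)/(1+2\delta)$, where $x_s$ is the variable of that output in the relevant copy. If that copy lies in $\mathcal S_\xi$, then
$$\text{the chain takes the }\mathsf C(\xi)_s\text{-edge with probability between }1-2\delta\text{ and }1-\delta/2.\tag{3}$$

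For Theorem 3, take $Q=2$ and $m\ge C/\eta$. Let $e_s$ be the transition along the 1-edge from an odd lane of output $s$ in module $0$. By Lemma A.1, the odd copy of that module can be coupled with a uniform $\xi$ so that $\mathcal S_\xi$ holds with probability $1-O(m^{-2})$. Now apply (3). □

### A.6 Proof of Theorem 4

By (A3) and Håstad et al. (1999), there is a polynomial-time map $\mathsf C:\{0,1\}^\lambda\to\{0,1\}^N$, with $N=\lambda^2$, whose output on a uniform seed is pseudorandom. That is, polynomial-size circuits distinguish it from a uniform string only with advantage $\lambda^{-\omega(1)}$.

Apply Appendix A.5 with $Q=|V(\mathsf B)|^{\lceil1/\epsilon\rceil}$. Then $n=Q|V(\mathsf B)|$ is polynomial in $\lambda$, $m\ge N$, and every horizon in the theorem satisfies $N\le T\le Q$. It suffices to prove (i) to (iii) with errors $O(1/\lambda)$.

Each step raises the module by $0$ or $1$. Since $T\le Q$, the sequence $X_1,\dots,X_T$ never returns to a module it has left. Call a maximal stretch of times in one module a *visit*. After its first state, a visit consists of lanes whose output index increases by one at each step. So a visit has at most $N+1$ steps, and no state occurs twice.

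**Part (ii).** The counts in the current row are always zero, so $f_\beta$ is uniform over the successors. Lanes have two successors, all degrees are bounded, and $X_t\sim\pi^*$. By (2), $\mathcal L(f_\beta)\le\log2+Cm^{-4}$.

**Part (i).** The process is stationary, so $H(X_{t+1}\mid X_1^t)$ is nonincreasing in $t$. Therefore
$$\mathcal L(f^*)\le\frac1N\,H(X_2^{N+1}\mid X_1).$$
Let $\Sigma$ consist of the rounded seed variables of the four copies that belong to the module of $X_1$ and the next module. It takes at most $2^{4\lambda}$ values.

If $t\le N$ and $X_1,\dots,X_t$ are all lanes, then $X_t$ lies in one of these two modules. By (2), Lemma A.1 and (3), $X_{t+1}$ can then be guessed from $(X_1^t,\Sigma)$ with overall error probability at most
$$CNm^{-4}+4e^{-m^4}+2\delta=O(m^{-3}).$$
Since degrees are bounded, Fano's inequality gives $H(X_{t+1}\mid X_1^t,\Sigma)=O(m^{-2})$. Hence
$$\mathcal L(f^*)\le\frac{4\lambda\log2}N+O(m^{-2})=O(1/\lambda).$$

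**Part (iii).** Put $A_t=2f_t(X_{t+1}\mid X_1^t)-1\in[-1,1]$. Since $\log u\le u-1$,
$$\mathcal L(f)\ge\log2-\frac1T\sum_{t\le T}\mathbb EA_t.\tag{4}$$
By (2), the expected number of visits that start outside the lanes is at most $CTm^{-4}$. These visits contribute $O(Tm^{-3})$ to the sum.

Now condition on a history that ends at the first state of a visit, and suppose that this state is a lane. The likelihood of the history involves no row of the current module. The two copies of that module are therefore still independent, with the law in Lemma A.1.

For strings $y,y'\in\{0,1\}^N$, consider the continuation that takes the $y_s$-edge from an odd lane of output $s$ and the $y'_s$-edge from an even one. Let $R(y,y')\in[-N,N]$ be the sum of $A_t$ over the resulting visit. We compare three distributions.

1. *Uniform strings.* Each step uses a new fair bit, and the predictor's probabilities for the two successors sum to at most one. So $\mathbb ER\le0$.
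2. *Pseudorandom strings.* With the history built in, $R$ is computed by a circuit of size polynomial in $\lambda$. Consider the test that accepts with probability $(R+N)/(2N)$, and replace the two strings one at a time. For independent uniform seeds and large $\lambda$, this gives $\mathbb ER(\mathsf C(\xi),\mathsf C(\xi'))\le1/\lambda$. The bound is uniform over histories, horizons and predictors of size $s(n)$, because the worst choice for each $\lambda$ defines one polynomial-size circuit family.
3. *The actual visit.* By Lemma A.1 and (3), its law is within total variation distance $O(m^{-2})+2N\delta$ of the law in item 2. The expected sum of $A_t$ over the visit is therefore at most $1/\lambda+O(Nm^{-2})=O(1/\lambda)$.

There are at most $T$ visits, so (4) gives $\mathcal L(f)\ge\log2-O(1/\lambda)$.

**Redrawn kernels.** Each period starts from $\pi^*$ with an independent kernel, so (i) and (ii) apply to each period. For (iii), let every redraw begin a new visit. The argument used only that $X_t\sim\pi^*$ and that the current module is independent of the past at the start of a visit. Both facts remain true. □

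### A.7 Proof of Proposition 1

Let $\phi$ be a Boolean formula in $\lambda$ variables, and let $\mathsf C$ output $N=2\lambda+1$ copies of $\phi(\xi)$. Use Appendix A.5 with $Q=2$ and $m$ large.

Take the history that starts at $(0,(1,3))$ and follows 1-edges for $2\lambda$ steps. It alternates between lanes $3$ and $4$, and it ends at an odd lane of output $N$. We ask for the predicted probability of the next 1-edge. The prior and the likelihood both factor over the copies, so only the odd copy of module $0$ matters. The history contains $\lambda$ observations of that copy.

By (3), their likelihood is at least $(1-2\delta)^\lambda\ge1/2$ on $\mathcal S_\xi$ if $\phi(\xi)=1$. It lies between $(\delta/2)^\lambda$ and $(2\delta)^\lambda$ if $\phi(\xi)=0$. We combine this with Lemma A.1, using $1\le\lambda\le m$.

If $\phi$ is satisfiable, the posterior mass outside the events $\mathcal S_\xi$ with $\phi(\xi)=1$ is at most $4\cdot2^\lambda\big((2\delta)^\lambda+e^{-m^4}\big)$. If $\phi$ is unsatisfiable, the posterior probability that no $\mathcal S_\xi$ occurs is at most $2(2/\delta)^\lambda e^{-m^4}$.

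Both bounds tend to zero as $m\to\infty$. By (3), the prediction is at least $0.99$ in the first case and at most $0.01$ in the second. The construction takes polynomial time. □
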